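# A Fourth Root Law for Support Aggregation Along the LASSO Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized residual ratio thresholding (GRRT) turns the LASSO regularization path into a nested sequence of supports by listing the variables in order of first appearance. The guarantee for this aggregation step is inherited from the theory of sign consistency. In the worst case, it requires the smallest of the $k$ nonzero coefficients to exceed the noise level by a factor of order $\sqrt k$. This article determines how far that factor can be lowered under the same incoherence and eigenvalue conditions. It is of order $k^{1/2}$ for sign consistency, $k^{1/3}$ for the true support to occur somewhere on the path, and $k^{1/4}$ for it to occur in the aggregated sequence. In each case we find the exact leading constant and construct designs that attain it. The exponents $1/3$ and $1/4$ are also sharp for block sparsity and multiple measurement vectors. For least angle regression, which never drops a variable, the factor is of order $\ln k$.

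**Index Terms:** Support recovery, LASSO path, support aggregation, least angle regression, lower bounds.

## I. Introduction

Residual ratio thresholding [2] selects a support from a nested sequence of candidates without knowing the sparsity or the noise variance. LASSO supports are not nested, since variables can leave the path. Kallummil and Kalyani [1] therefore aggregate them, keeping every variable from its first appearance onwards. The aggregated sequence contains the true support when each true variable appears at least once before any false one does. The true variables need not be active together, and their signs may be wrong. This article measures how much signal strength that freedom saves.

### A. Notations used

$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. $\|\cdot\|_{op}$ is the spectral norm and $\|\cdot\|_{\infty,\infty}$ is the largest absolute row sum. The vector $e_j$ is a standard basis vector and $\mathbf 1$ is the vector of ones. We write $x_+=\max(x,0)$ and $\operatorname{clip}(x)=\max(-1,\min(1,x))$, applied entrywise. Asymptotic notation refers to $k\to\infty$ with the constants $\gamma$ and $C$ below held fixed.

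### B. Problem statement

Consider the model
$$Y=XB+W, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ has unit norm columns and $B\in\mathbb R^{p\times L}$. The rows of $B$ are divided into blocks $B_i$ of $l_b$ rows, and $X_i$ denotes the matching columns. The support $\mathcal S$ indexes the $k$ nonzero blocks, and $B_{\min}=\min_{i\in\mathcal S}\|B_i\|$. This covers the four scenarios of [1]. The single measurement vector (SMV) scenario is $L=l_b=1$.

Put $G=X_{\mathcal S}^TX_{\mathcal S}$. For constants $\gamma\in(0,1]$ and $C\in(0,1)$, we assume the following.

- **C1)** $\sum_{i\in\mathcal S}\|(X_j^TX_{\mathcal S}G^{-1})_i\|_{op}\le1-\gamma$ for all $j\notin\mathcal S$, where the subscript $i$ selects a block of columns.
- **C2)** $G\succeq CI$.

In the SMV scenario these are exactly the conditions of [1, Theorem 3], with $C=C_{min}$. The LASSO estimate [3], [4] is
$$\hat B_\lambda\in\arg\min_D\ \tfrac12\|Y-XD\|^2+\lambda\sum_i\|D_i\|. \tag{2}$$
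Our statements hold for every choice of minimizers. We study four events, of which the first and the last are used only in the SMV scenario.

- **sign:** $\operatorname{sign}(\hat B_\lambda)=\operatorname{sign}(B)$ for some $\lambda>0$.
- **path:** $\operatorname{supp}(\hat B_\lambda)=\mathcal S$ for some $\lambda>0$.
- **agg:** $\bigcup_{\lambda'\ge\lambda}\operatorname{supp}(\hat B_{\lambda'})=\mathcal S$ for some $\lambda>0$.
- **lar:** some active set of least angle regression (LAR) [5] equals $\mathcal S$.

The event agg is the condition in [1, Lemma 3] for the aggregated sequence to contain $\mathcal S$.

For each event $\mathcal E$, let $\rho_{\mathcal E}(k)$ be the smallest $\rho$ such that $\mathcal E$ occurs in every SMV problem of sparsity $k$ that satisfies C1), C2) and $B_{\min}>\rho\|W\|$. Our aim is to determine $\rho_{\mathcal E}(k)$.

### C. Prior art

Theorem 3 of [1] guarantees agg when
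$$B_{\min}\ge\Big(\frac1{\sqrt C}+\frac{1.1}{\gamma}\|G^{-1}\|_{\infty,\infty}\Big)\|W\|. \tag{3}$$
Conditions of this type come from the analysis of sign consistency [6]–[9]. The norm in (3) can be of order $\sqrt k$, and its role in sign recovery is discussed in [10]. Guarantees against false negatives that rest on the $\ell_2$ estimation error also carry a factor $\sqrt k$ [11], [12]. Stronger assumptions, such as small coherence [13] or random signs and supports [14], remove the factor. Under C1) and C2) alone, we know of no earlier bound of smaller order than $\sqrt k$ for path or agg.

First entry times are also used as importance scores in the knockoff filter [15]. The rank of the first false variable is studied for Gaussian designs in [16], and the entry order of LAR is analyzed under conditions on its population path in [17]. Worst-case LASSO paths were constructed in [18] to maximize the number of knots.

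Better bounds are known for other algorithms. Orthogonal matching pursuit needs no factor that grows with $k$ under C1) and C2) [19], [20]. The work closest to ours in method is [21]. It bounds hitting times of a flow restricted to the true support, and obtains a factor $\ln k$ for the Bregman inverse scale space method. We apply that viewpoint to the LASSO and LAR paths.

### D. Contributions of this article

Define
$$\Phi_{\rm sign}=\Big(\frac{(1-C)k}{4}\Big)^{1/2},\qquad \Phi_{\rm path}=\Big(\frac{3k}{2}\Big)^{1/3},\qquad \Phi_{\rm agg}=\Big(\frac{(1-C)k}{4}\Big)^{1/4}. \tag{4}$$
Our main result, Theorem 5, states that
$$\rho_{\mathcal E}(k)\sim\frac{\Phi_{\mathcal E}}{\gamma C}\quad\text{for }\mathcal E\in\{{\rm sign},{\rm path},{\rm agg}\},\qquad\text{and}\qquad \rho_{\rm lar}(k)=\Theta(\ln k).$$
The order for sign is classical and is included for comparison. The result for agg shows that the worst-case factor $\sqrt k$ in (3) can be lowered to $k^{1/4}$ and no further. We also give bounds valid for every $k$ in all four scenarios, and matching thresholds in Gaussian noise.

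### E. Outline of this article

Section II reduces the four events to hitting times of a noiseless path. Section III bounds these times from above. Section IV gives matching examples and the main theorem. Section V discusses the consequences for GRRT. The longer proofs are in the appendices.

## II. Algorithms and Associated Hitting Times

### A. The normalized path

Let $\tilde B=G^{-1}X_{\mathcal S}^TY$ be the least squares estimate on the true support. Let $D_\lambda$ be the unique solution of (2) restricted to $\mathcal S$. For a scale $\mu>0$, put
$$b=\frac{\tilde B}{\mu},\quad u=\frac{C\mu}{\lambda},\quad F=CG^{-1},\quad z(u)=\frac{C}{\lambda}D_\lambda,\quad s(u)=\frac{G(\tilde B-D_\lambda)}{\lambda}.$$
We call $u$ the time. Condition C2) gives $0\prec F\preceq I$. The optimality conditions read
$$z(u)=ub-Fs(u),\qquad \|s_i\|\le1,\qquad s_i=z_i/\|z_i\|\ \text{ if } z_i\ne0. \tag{5}$$
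They imply
$$\langle z(u),\bar s-s(u)\rangle\le0\quad\text{whenever all }\|\bar s_i\|\le1. \tag{6}$$
If $s$ and $\bar s$ solve (5) for the inputs $ub$ and $\bar u\bar b$, adding the two instances of (6) gives
$$\langle ub-\bar u\bar b,\ s-\bar s\rangle\ge\langle s-\bar s,\ F(s-\bar s)\rangle. \tag{7}$$
In particular, $s(u)$ is Lipschitz in $u$. The hitting times of the pair $(G,b)$ are
$$T_{\rm sign}=\inf\{u:\operatorname{sign}z(u)=\operatorname{sign}b\},\qquad T_{\rm path}=\inf\{u:z_i(u)\ne0\text{ for all }i\},$$
$$T_{\rm agg}=\max_i\ \inf\{u:z_i(u)\ne0\}.$$

LAR restricted to $\mathcal S$ also satisfies $z=ub-Fs$, with $s$ continuous and $s(0)=0$. Variable $i$ enters at the first time at which $|s_i|=1$, and tied variables enter together. Until that time $z_i=0$, and afterwards $s_i$ is constant. Let $T_{\rm lar}$ be the last entry time.

Call $(G,b)$ *admissible* if $G$ has unit diagonal, $G\succeq CI$, and all $\|b_i\|\ge1$. For an admissible SMV pair, $s=\operatorname{sign}(b)$ solves (5) once $u>\|F\|_{\infty,\infty}$. Hence
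$$T_{\rm agg}\le T_{\rm path}\le T_{\rm sign}\le C\|G^{-1}\|_{\infty,\infty}. \tag{8}$$

### B. From hitting times to support recovery

Let $W^\perp$ be the component of $W$ orthogonal to the columns of $X_{\mathcal S}$, and put $\tau=\max_{j\notin\mathcal S}\|X_j^TW^\perp\|$. Define the effective noise level
$$\eta=\max\Big(\tau,\ \sqrt C\max_{i\in\mathcal S}\|\tilde B_i-B_i\|\Big).$$
We have $\|G^{-1}X_{\mathcal S}^T\|_{op}\le C^{-1/2}$. Thus $\eta\le\|W\|$ when each block has orthonormal columns, and in particular when $l_b=1$.

**Lemma 1.** Assume C1) and C2), and suppose that $T_{\mathcal E}(G,b)\le T$ whenever $(G,b)$ is admissible. Then $\mathcal E$ occurs if
$$B_{\min}>\Big(\frac1{\sqrt C}+\frac{T}{\gamma C}\Big)\eta. \tag{9}$$

*Proof.* We use the witness argument of [6], [7], [9]. For both restricted algorithms, the residual is
$$\lambda X_{\mathcal S}G^{-1}s(u)+W^\perp. \tag{10}$$
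By C1), its correlation with any false block has norm at most $(1-\gamma)\lambda+\tau$. This is less than $\lambda$ when $\lambda>\tau/\gamma$. In that range the restricted LAR path is the full one, and the restricted LASSO solution solves (2). It is the only solution, because all solutions share the same residual and $G$ is invertible.

Take $\mu=\min_i\|\tilde B_i\|$. By (9), $\mu\ge B_{\min}-\eta/\sqrt C>T\tau/(\gamma C)$, and in the SMV scenario $\tilde B$ has the true signs. So $(G,b)$ is admissible, and the range $\lambda>\tau/\gamma$ extends beyond time $T$. ∎

Lemma 1 and (8) recover (3). We next bound the hitting times without passing through sign consistency.

## III. Improved Support Recovery Guarantees

### A. Guarantees in all four scenarios

**Theorem 1.** For every $k$, $L$ and $l_b$, every admissible pair satisfies
$$T_{\rm agg}\le2\sqrt3\,k^{1/4}\qquad\text{and}\qquad T_{\rm path}\le3k^{1/3}.$$
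Moreover, if $u>\sqrt3\,k^{1/4}$, every block is nonzero in at least one of $z(u)$ and $z(2u)$.

*Proof.* Put $s_i^*=b_i/\|b_i\|$ and $d(u)=s^*-s(u)$. Since $\|s_i\|\le1\le\|b_i\|$,
$$\langle b_i,d_i\rangle\ge1-\langle s_i^*,s_i\rangle\ge\tfrac12\|d_i\|^2.$$
Taking $\bar s=s^*$ in (6) gives $u\langle b,d\rangle\le\langle Fs,d\rangle\le\sqrt k\|d\|$. Therefore
$$\|d(u)\|\le\frac{2\sqrt k}{u},\qquad 0\le\langle b,d(u)\rangle\le\frac{2k}{u^2}. \tag{11}$$
If $z_j(u)=z_j(2u)=0$, subtracting the two instances of (5) gives $ub_j=(F(d(u)-d(2u)))_j$. By (11), $u\le3\sqrt k/u$. This proves the last claim and the bound on $T_{\rm agg}$.

Next let $q(u)=\langle b,s'(u)\rangle$, which exists almost everywhere. By (7), $q\ge\langle s',Fs'\rangle\ge\|Fs'\|^2$. At almost every time at which $z_j=0$, we also have $z_j'=0$, that is, $(Fs')_j=b_j$. Hence
$$q\ge0\ \text{ a.e.},\qquad q\ge1\ \text{ a.e. on }(0,T_{\rm path}). \tag{12}$$
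It follows that $T_{\rm path}-u\le\int_u^\infty q\le\langle b,d(u)\rangle\le2k/u^2$. Take $u=k^{1/3}$. ∎

The bias $(Fs)_j$ can be of order $\sqrt k$, so it can cancel the signal $ub_j$ at a single time of that order. To keep a variable out at all times, the bias has to grow along with the signal. The first bound in (11) limits its remaining movement to order $\sqrt k/u$, which is too little once $u^2\gg\sqrt k$.

### B. Guarantee for least angle regression

**Theorem 2.** Every admissible SMV pair satisfies $T_{\rm lar}\le e\ln k+2e$.

*Proof.* Let $N(u)$ count the variables that have not entered by time $u$, and let $v>u$. The vector $s(v)-s(u)$ has at most $N(u)$ nonzero entries, each of magnitude at most $2$. Each variable $i$ counted by $N(v)$ satisfies $(v-u)b_i=(F(s(v)-s(u)))_i$. Thus
$$(v-u)^2N(v)\le4N(u).$$
Steps of length $2e$ give $N(2el)\le ke^{-2l}$, which is below $1$ for $l=\lfloor\frac12\ln k\rfloor+1$. ∎

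### C. Sharp constants in the SMV scenario

**Theorem 3.** Uniformly over admissible SMV pairs,
$$T_{\rm sign}\le\Phi_{\rm sign}+1,\qquad T_{\rm path}\le\Phi_{\rm path}+\tfrac12,\qquad T_{\rm agg}\le(1+o(1))\,\Phi_{\rm agg}.$$

*Proof.* The proof is in Appendix A. ∎

## IV. Limits of Improvement

### A. Paths with late hitting times

A variable is *isolated* if its row of $G$ vanishes off the diagonal. If such a variable has $b_i>0$, then $s_i(u)=\min(ub_i/C,1)$ for both algorithms.

**Theorem 4.** For all large $k$ there are SMV pairs $(G,b)$ with the properties below. In each pair, $G$ is $k\times k$ with unit diagonal, $G\succeq CI$, and $\min_i|b_i|=1-o(1)$. At least $\sqrt k$ variables are isolated, and these have $b_i=1$.

1. Let $\mathcal E\in\{{\rm sign},{\rm path},{\rm agg}\}$, fix $\varepsilon\in(0,1)$, and put $M=(1-\varepsilon)\Phi_{\mathcal E}$. There are a constant $c=c(\varepsilon)>0$ and a pair such that $T_{\mathcal E}(G,b')\ge M$ whenever $\|b'-b\|_\infty\le c/M$.
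2. There is a pair with $T_{\rm lar}\ge\ln k/(3\ln4)-O(1)$.

*Proof.* Statement 1 is proved in Appendix B and statement 2 in Appendix C. ∎

In the examples for path and agg, many strong variables push a set of weak variables onto the path with wrong signs. The weak variables then correct their signs one after another. For path, each correction keeps one variable at zero for about two units of time, and these intervals cover the time up to $M$. For agg, the corrections are much more frequent. Each one slightly lowers the correlation of a single target variable with the residual, and together they cancel its growth.

### B. The exact noise tolerance

Take a pair $(G,b)$ from Theorem 4, with $r$ isolated variables, and any $n,p>k$. Let $X_{\mathcal S}$ be $G^{1/2}$ padded with zero rows, and let $B_{\mathcal S}=\mu b$. Let $\bar x$ be the average of the isolated columns, so that $\|\bar x\|^2=1/r$. For unit vectors $v_j$ orthogonal to the columns of $X_{\mathcal S}$, define the false columns
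$$X_j=(1-\gamma)\bar x+\nu v_j,\qquad \nu=\sqrt{1-(1-\gamma)^2/r}=1-o(1). \tag{13}$$
This design has unit norm columns and satisfies C1) and C2).

**Lemma 2.** In this design, let $b'=\tilde B/\mu$ have the same signs as $b$. If $\mathcal E$ occurs, then
$$T_{\mathcal E}(G,b')\cdot\nu\max_j v_j^TW\le\gamma C\mu.$$

*Proof.* Let $\lambda$ witness $\mathcal E$ and put $u=C\mu/\lambda$. The estimates that appear in the definition of $\mathcal E$ use only true variables, so they lie on the restricted path. Hence $u\ge T_{\mathcal E}(G,b')$.

Every isolated variable has entered by time $u$, so it has $s_i(u)=1$. By (10), the correlation of $X_j$ with the residual is $(1-\gamma)\lambda+\nu v_j^TW$. This cannot exceed $\lambda$. Therefore $u\,\nu v_j^TW\le\gamma C\mu$ for every $j\notin\mathcal S$. ∎

**Theorem 5.** Fix $\gamma\in(0,1]$ and $C\in(0,1)$. As $k\to\infty$,
$$\rho_{\rm sign}\sim\frac{1}{\gamma C}\Big(\frac{(1-C)k}{4}\Big)^{1/2},\qquad \rho_{\rm path}\sim\frac1{\gamma C}\Big(\frac{3k}2\Big)^{1/3},\qquad \rho_{\rm agg}\sim\frac1{\gamma C}\Big(\frac{(1-C)k}4\Big)^{1/4},$$
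and
$$0.24\ln k\le\gamma C\rho_{\rm lar}\le(e+o(1))\ln k.$$

*Proof.* The upper bounds follow from Lemma 1 and Theorems 2 and 3.

For the lower bounds, use (13) with $W=v_j$ for one false index $j$. Then $\|W\|=1$ and $b'=b$. By Lemma 2, $\mathcal E$ fails for every $\mu<\nu T_{\mathcal E}(G,b)/(\gamma C)$. Since $B_{\min}=(1-o(1))\mu$, the claims follow from Theorem 4 by letting $\varepsilon\to0$ and noting that $1/(3\ln4)>0.24$. ∎

*Remark 1.* Let $E$ be an $l_b\times L$ matrix of unit norm. Replace $(X,B,W)$ by $(X\otimes I_{l_b},B\otimes E,W\otimes E)$. This preserves C1), C2), $B_{\min}$ and $\|W\|$. The restricted path becomes $z(u)\otimes E$, and the proof of Lemma 2 is unchanged. Both exponents in Theorem 1 are therefore sharp in all four scenarios.

### C. Gaussian noise

**Theorem 6.** Consider the SMV scenario with $W\sim\mathcal N(0,\sigma^2I_n)$. Let $\mathcal E\in\{{\rm sign},{\rm path},{\rm agg}\}$, fix $\varepsilon\in(0,1)$, and put
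$$B^*=\frac{\Phi_{\mathcal E}}{\gamma C}\,\sigma\sqrt{2\ln p}.$$

1. If C1) and C2) hold and $B_{\min}\ge(1+\varepsilon)B^*$, then $\mathbb P(\mathcal E)\to1$.
2. There is a constant $A=A(\varepsilon)$ with the following property. If $p\ge k^A$, $n>k$ and $\ln p=o(n-k)$, then some problems satisfying C1), C2) and $B_{\min}\ge(1-\varepsilon)B^*$ have $\mathbb P(\mathcal E)\to0$.

*Proof.* The proof is in Appendix D. ∎

## V. Consequences for GRRT

### A. The aggregation step

By Lemma 1 and Theorem 1, the conclusion of [1, Theorem 3] holds for every $k$ once
$$\|W\|<\frac{\gamma C\,B_{\min}}{\gamma\sqrt C+2\sqrt3\,k^{1/4}}.$$
For large $k$, the constant $2\sqrt3$ can be replaced by any number above $((1-C)/4)^{1/4}$, and by no smaller one. The same results supply guarantees for the block and multiple measurement versions of aggregation proposed in [1].

GRRT returns a member of the aggregated sequence. The lower bound therefore applies to every choice of its thresholds, and also to an oracle that knows $k$ and $\sigma$. Our upper bounds ensure that $\mathcal S$ is among the candidates. Selecting it from them is a separate step, and none of our proofs uses a distributional bound on residual ratios.

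### B. Choice of the candidate sequence

Aggregation was introduced in [1] to obtain nested supports. Theorem 5 shows that it also improves the worst-case noise tolerance. When $k^{1/4}\ll B_{\min}/\|W\|\ll k^{1/3}$, the aggregated sequence always contains $\mathcal S$, although there may be no $\lambda$ at which the LASSO support is $\mathcal S$. In that case every rule that chooses a point of the path fails, including cross validation and the criterion of [22].

LAR improves the tolerance further. Its active sets are already nested, and it needs a factor of order only $\ln k$.

## VI. Conclusions

Under the standard incoherence and eigenvalue conditions, the worst-case signal strength required by the LASSO depends on how its path is used. Correct signs cost a factor $k^{1/2}$, a correct support costs $k^{1/3}$, and a correct order of first appearance costs $k^{1/4}$. These are limits of the algorithms, and they are not information-theoretic limits. We have not determined the leading constants for LAR or outside the SMV scenario. The Gaussian converse is proved only when $p$ is at least a large power of $k$.

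## Appendix A: Proof of Theorem 3

By changing the signs of variables, assume $b_i\ge1$ for all $i$. Put $a=F\mathbf 1$ and $d(u)=\mathbf 1-s(u)\in[0,2]^k$. Then $\|a\|^2\le k$ and $z=ub-a+Fd$. Also, $d(u)=0$ for all large $u$.

Fix an index $j$. Since $(F^{-1})_{jj}=1/C$, the Cauchy–Schwarz inequality gives $F\succeq Ce_je_j^T$. Let $J$ be the diagonal matrix with $J_{jj}=\sqrt{1-C}$ and all other diagonal entries equal to $1$. Then $0\preceq I-F\preceq J^2$, so
$$I-F=J\big(\tfrac12I+K\big)J,\qquad K=K^T,\quad\|K\|_{op}\le\tfrac12. \tag{14}$$

**The event sign.** By (14), the off-diagonal part of row $j$ of $F$ has norm at most $\frac12\sqrt{1-C}$. Hence $\|F\|_{\infty,\infty}\le1+\Phi_{\rm sign}$, and (8) applies.

**The event path.** Let $T=T_{\rm path}$, and assume $T>\frac12$. By (6), the function $v\mapsto\langle z(u),s(v)\rangle$ is maximal at $v=u$. So $\langle z,s'\rangle=0$ almost everywhere, which means $uq(u)=\langle Fs,s'\rangle$. Integration gives
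$$\int_u^\infty vq(v)\,dv=\langle a,d(u)\rangle-\tfrac12\langle d(u),Fd(u)\rangle,\qquad \int_u^\infty q(v)\,dv=\langle b,d(u)\rangle.$$
For $u<T$, (12) now yields
$$\tfrac12(T-u)^2\le\int_u^\infty(v-u)q(v)\,dv\le\langle a-ub,d(u)\rangle\le2\sum_i(a_i-u)_+.$$
Integrating over $u\in[\frac12,T]$, we obtain
$$\tfrac16\big(T-\tfrac12\big)^3\le\sum_i\big(a_i-\tfrac12\big)^2=\big\|(F-\tfrac12I)\mathbf 1\big\|^2\le\frac k4.$$
This is the claimed bound.

**The event agg.** Let $T=T_{\rm agg}$. We may assume $T\ge\Phi_{\rm agg}$. Choose $j$ with $z_j=0$ on $(0,T)$, and put $h=Fe_j$. Then $\|h\|\le1$ and
$$\langle h,d(u)\rangle=a_j-ub_j\qquad(0<u<T). \tag{15}$$
Fix $\varepsilon\in(0,\frac14)$.

*Step 1: each coordinate of $d$ is close to a step function.* Put $t_i=a_i/b_i$. Let $d_i^\circ(u)=2$ for $u<t_i$ and $d_i^\circ(u)=0$ otherwise. Taking $\bar s=\mathbf 1-d^\circ(u)$ in (6) gives
$$\sum_ib_i|u-t_i|\,|d_i-d_i^\circ|=\langle ub-a,d-d^\circ\rangle\le\langle Fd,d^\circ-d\rangle\le\tfrac14\|d^\circ\|^2\le\frac k{u^2}.$$
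The last step uses the fact that $t_i>u$ implies $a_i>u$.

Let $w_i=\int_{\varepsilon T}^\infty|d_i-d_i^\circ|\,du$. A function with values in $[0,2]$ and integral $w_i$ has integral at least $w_i^2/8$ against $|u-t_i|$. Integrating the last display over $u\ge\varepsilon T$ therefore gives
$$\|w\|^2\le\frac{8k}{\varepsilon T}. \tag{16}$$

*Step 2: a test function.* Let $\varphi$ be the piecewise linear tent supported on $[\varepsilon T,T]$, with peak value $(1-2\varepsilon)T$ at $(1-\varepsilon)T$. Then $0\le\varphi(u)\le u_+$ and $|\varphi'|\le1/\varepsilon$. Multiply (15) by $\varphi'$ and integrate. The right side becomes $b_j\int\varphi$, and $\int\varphi'd_i^\circ=2\varphi(t_i)$. Hence
$$\tfrac12(1-\varepsilon)(1-2\varepsilon)T^2=\int\varphi\le2\sum_ih_i\varphi(t_i)+\frac{\|w\|}{\varepsilon}. \tag{17}$$

*Step 3: the main term.* The term $i=j$ in the sum is at most $T$. For $i\ne j$, write $\varphi(t_i)=P_{ii}a_i$. Here $P$ is diagonal, $0\preceq P\preceq I$, $P_{jj}=0$, and $P_{ii}=0$ unless $a_i>\varepsilon T$. In particular $\|P\mathbf 1\|\le\sqrt k/(\varepsilon T)$.

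By (14), for $i\ne j$ we have $h_i=-\sqrt{1-C}\,(Ke_j)_i$ and $a_i=\frac12-(KJ\mathbf 1)_i$. Thus
$$h^TPa=\sqrt{1-C}\,\Big(e_j^TKPKJ\mathbf 1-\tfrac12e_j^TKP\mathbf 1\Big).$$
Since $0\preceq KPK\preceq\frac14I$, we have $\|KPK-\frac18I\|_{op}\le\frac18$. Therefore
$$h^TPa\le\frac{\sqrt{(1-C)k}}8+\frac18+\frac{\sqrt k}{4\varepsilon T}.$$
Substituting this bound and (16) into (17) gives
$$\tfrac12(1-\varepsilon)(1-2\varepsilon)T^2\le\tfrac12\Phi_{\rm agg}^2+\tfrac14+2T+\frac{\sqrt k}{2\varepsilon T}+\sqrt{\frac{8k}{\varepsilon^3T}}.$$
Because $T\ge\Phi_{\rm agg}$, the last four terms are $o(T^2)$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix B: Proof of Statement 1 of Theorem 4

### 1) Common structure

Each example has three kinds of variables.

- There are $N$ *strong* variables, where $N$ is the largest even integer not exceeding $k-k^{3/4}$. They have $b_i=R:=8k^2/C$.
- There are $o(k^{3/4})$ *weak* variables, specified below.
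- The remaining variables are isolated and have $b_i=1$.

Put $\kappa=(1-C)/C$, so that $\kappa/(1+\kappa)=1-C$. On the strong and weak variables we set $G=C(I+ZZ^T)$, where every row of $Z$ has squared norm $\kappa$. Then $G$ has unit diagonal and $G\succeq CI$.

The last column $\xi$ of $Z$ serves only to complete the rows to this norm. Its magnitudes are determined by the other columns, and they are well defined for large $k$. On the strong variables the other columns are constant, and $\xi$ is positive on one half and negative on the other.

For the perturbed vector $b'$, put $y=s+z$. Since $I-F=Z(I+Z^TZ)^{-1}Z^T$, the system (5) becomes
$$y=ub'+Z\theta,\qquad s=\operatorname{clip}(y),\qquad(I+Z^TZ)\theta=Z^Ts. \tag{18}$$
Here $z_i=0$ exactly when $|y_i|\le1$.

Let $u_0=C/(4k^{3/2})$. For $u\ge u_0$, every strong variable has $ub_i'>\sqrt k\ge\|Fs\|$, and hence $s_i=1$.

Below, $\Lambda>0$ is a constant and $\chi=\Lambda^2/(1+2\Lambda^2)$. Note that $\chi\to\frac12$ as $\Lambda\to\infty$. All error terms are uniform in $u\le M$ and in $b'$.

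### 2) The example for sign

Use one weak variable, indexed by $0$, with $b_0=-1$. Let $Z=[f,\xi]$, where $f_0=\sqrt\kappa$ and $f_i=\sqrt{(1+\kappa)/N}$ on the strong variables. Then $\xi_0=0$, $f\perp\xi$ and $1+\|f\|^2=2(1+\kappa)$.

If the signs are correct at time $u$, then $s=\operatorname{sign}(b)$, and (18) gives
$$0>z_0=ub_0'+1+\frac{\sqrt{\kappa(1+\kappa)N}-\kappa}{2(1+\kappa)}\ge ub_0'+\tfrac12\sqrt{(1-C)N}.$$
With $c=1$, this forces $u\ge(1-o(1))\Phi_{\rm sign}\ge M$.

### 3) The example for path

Choose $\Lambda$ and $\Delta\in(0,2)$ with $3\chi^2\Delta>\frac32(1-\varepsilon)^3$. Put
$$c=(2-\Delta)/4,\qquad m=\big\lceil(3\chi^2N/\Delta^2)^{1/3}\big\rceil.$$
Use weak variables $i=0,\dots,m$ with $b_i=-1$. Let $Z=[f,\xi]$. On the strong variables $f_i=\Lambda/\sqrt N$. On the weak variables $f_i=\Lambda i/(\sum_{l\le m}l^2)^{1/2}$ and $\xi_i>0$.

For $u\le u_0$ the isolated variables are inactive. For $u\ge u_0$,
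$$\|f\|^2=2\Lambda^2,\quad\|\xi\|^2\sim\kappa N,\quad f^T\xi=O(\sqrt m),\quad f^Ts=\Lambda\sqrt N+O(\sqrt m),\quad\xi^Ts=O(m).$$
Solving the $2\times2$ system in (18) gives $\theta_1\sim\Lambda\sqrt N/(1+2\Lambda^2)$ and $\theta_2=o(1)$. Hence, for $u_0\le u\le M$, the weak variables satisfy
$$|y_i-(i\Delta_u-u)|\le c+o(1),\qquad\text{where }\Delta_u:=f_1\theta_1\sim\chi\sqrt{3N/m^3}\to\Delta.$$
Since $m\Delta_u\sim(3\chi^2\Delta k)^{1/3}$, we have $m\Delta_u>M$ for large $k$. So some $i\in\{0,\dots,m\}$ has $|i\Delta_u-u|\le\Delta_u/2$. For this $i$,
$$|y_i|\le\Delta/2+c+o(1)<1.$$
Thus some variable is inactive at every time $u\le M$, and $T_{\rm path}\ge M$.

### 4) The example for agg

*Construction.* Take $c=1/20$ and choose $\Lambda$ with $2\chi>(1-\varepsilon)^2$. Let $H$ be the positive root of
$$H^2=\chi\big(\sqrt{(1-C)N}+2H\big). \tag{19}$$
Then $H\sim\sqrt{2\chi}\,\Phi_{\rm agg}$, so $M\le H-1$ for large $k$. Put
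$$\omega=\frac{H^2}{1-C},\qquad\zeta=\frac{\Lambda\sqrt{1-C}}{H^2},\qquad m=\lceil\omega\ln\omega\rceil,$$
$$t_{2l-1}=t_{2l}=H(1-2/\omega)^{l-1}\qquad(l=1,\dots,m).$$

The weak variables are a target $0$, variables $i=1,\dots,2m$, and their mirror copies $\bar\imath$. There are $O(\sqrt k\ln k)$ of them. Let $Z=[f,g,\xi]$, with the following entries.

| Variable | $f$ | $g$ | $b$ |
|---|---|---|---|
| strong | $\Lambda/\sqrt N$ | $0$ | $R$ |
| target $0$ | $0$ | $\sqrt\kappa$ | $1$ |
| $i$ | $\zeta t_i$ | $\sqrt\kappa\,t_i/H^2$ | $-1+(2\chi+1)t_i/H^2$ |
| $\bar\imath$ | $\zeta t_i$ | $-\sqrt\kappa\,t_i/H^2$ | $1+(2\chi-1)t_i/H^2$ |

Thus $\xi_0=0$. Give $\xi_i=\xi_{\bar\imath}$ the sign $(-1)^i$. The three columns of $Z$ are then orthogonal. In the last two rows of the table, $f$ and $g$ are $O(1/H)$ and $|b|=1+O(1/H)$.

Summing a geometric series gives $\sum_it_i^2=\frac12\omega H^2(1+O(1/\omega))$. Hence
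$$\|f\|^2=2\Lambda^2+O(1/\omega),\qquad\|g\|^2=1+2\kappa+O(1/\omega). \tag{20}$$
We prove that $|s_0(u)|<1$ for all $u\le M$, which implies $T_{\rm agg}\ge M$.

*Step 1: times $u\le u_0$.* Let $b^\circ$ equal $R$ on the strong variables and $0$ elsewhere, and let $s^\circ$ solve (5) for $b^\circ$. Consider the signed permutation that exchanges each $i$ with $\bar\imath$ and negates coordinate $0$. It fixes $f$, $\xi$ and $b^\circ$, and it negates $g$. It therefore preserves (5), and uniqueness gives $s_0^\circ=0$.

Since $\|G\|_{op}\le k$, we have $F\succeq(C/k)I$. Also $\|b'-b^\circ\|\le2\sqrt k$. By (7),
$$|s_0|\le\|s-s^\circ\|\le2uk^{3/2}/C\le\tfrac12.$$

*Step 2: a quadrature bound.* Let $Q(x)=\int_0^H\operatorname{clip}(t+x)\,dt$. For any real $x$ and any numbers $|\delta_i|\le\delta$,
$$\Big|\frac1\omega\sum_{i=1}^{2m}t_i\operatorname{clip}(t_i+x+\delta_i)-Q(x)\Big|\le2\delta+o(1). \tag{21}$$
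To see this, split each interval $[(1-2/\omega)t_{2l},\,t_{2l}]$ into two halves, and assign them to $2l-1$ and $2l$. The interval assigned to $i$ has length $t_i/\omega$ and lies within $2H/\omega=o(1)$ of $t_i$. These intervals tile $[0,H]$ apart from an initial piece of length at most $H/\omega^2$. Now (21) follows because clip is nondecreasing and $\int_{\mathbb R}[\operatorname{clip}(t+\delta)-\operatorname{clip}(t)]\,dt=2\delta$.

For $0\le u\le H-1$, direct integration gives
$$Q(u)-Q(-u)=2u,\qquad Q(u)+Q(-u)=2(H-u)+O(1). \tag{22}$$

*Step 3: an approximate solution.* Fix $u\in[u_0,M]$. The strong variables cancel in $\xi^Ts$, so $\theta_3=O(m/N)=o(1)$. For each weak variable $l$, put $\delta_l=u(b'_l-b_l)+\xi_l\theta_3$. Then $|\delta_l|\le2c$.

With these numbers held fixed, (18) says that $(\theta_1,\theta_2)$ is a zero of the map
$$\Psi(\vartheta)=\begin{pmatrix}(1+\|f\|^2)\vartheta_1-\Lambda\sqrt N\\(1+\|g\|^2)\vartheta_2\end{pmatrix}-\sum_{l\text{ weak}}\begin{pmatrix}f_l\\g_l\end{pmatrix}\operatorname{clip}(ub_l+\delta_l+f_l\vartheta_1+g_l\vartheta_2).$$
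Since clip is $1$-Lipschitz and $f\perp g$,
$$\langle\Psi(\vartheta)-\Psi(\bar\vartheta),\ \vartheta-\bar\vartheta\rangle\ge\|\vartheta-\bar\vartheta\|^2. \tag{23}$$

Define
$$\vartheta_1^*=\frac{1-2\chi u/H^2}{\zeta},\qquad\vartheta_2^*=-\frac{u}{\sqrt\kappa}.$$
By the table, $ub_l+f_l\vartheta_1^*+g_l\vartheta_2^*$ equals $0$ for the target, $t_i-u$ for $l=i$, and $t_i+u$ for $l=\bar\imath$. From (19) and the definitions of $\zeta$ and $\omega$,
$$(1+2\Lambda^2)\vartheta_1^*=\Lambda\sqrt N+2\zeta\omega(H-u),\qquad 2(1+\kappa)\vartheta_2^*=-2u\,\frac{\sqrt\kappa\,\omega}{H^2}.$$
The factors $\zeta\omega=\Lambda/\sqrt{1-C}$ and $\sqrt\kappa\,\omega/H^2=(1+\kappa)/\sqrt\kappa$ are constants, and $\vartheta^*=O(\omega)$. So (20)–(22) give $\Psi(\vartheta^*)=O(1)$. By (23),
$$(\theta_1,\theta_2)=\vartheta^*+O(1).$$

*Step 4: the target stays inactive.* The entries of $f$ and $g$ at $i$ and $\bar\imath$ are $o(1)$. Step 3 therefore shows that, for large $k$,
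$$|y_i-(t_i-u)|\le3c,\qquad|y_{\bar\imath}-(t_i+u)|\le3c.$$
Insert these bounds in the equation $(1+\|g\|^2)\theta_2=g^Ts$. Using (20)–(22) and $\theta_2=O(H)$, we get
$$2(1+\kappa)\theta_2=\sqrt\kappa\,s_0+\frac{1+\kappa}{\sqrt\kappa}(-2u+E_u),\qquad|E_u|\le12c+o(1).$$
Consequently
$$y_0=u+\delta_0+\sqrt\kappa\,\theta_2=\frac{1-C}2s_0+\delta_0+\frac{E_u}2.$$
Thus $|y_0|\le\frac12+8c+o(1)<1$, as required. ∎

*Remark 2.* The exponent $1/4$ does not depend on $G$ having a large eigenvalue. Pair the strong and non-target weak variables so that partners differ only in the sign of $\xi$. Replace $\xi$ by its restrictions to these pairs, each as a separate column of $Z$. For $b'=b$, uniqueness makes $s$ equal on partners, so these columns contribute nothing and the path is unchanged. With $\Lambda^2=\frac12$, the spectrum of $G$ then lies in $[C,2+o(1)]$. Steps 1–4 with $M=H-1$ give $T_{\rm agg}\ge(1-o(1))\Phi_{\rm agg}/\sqrt2$.

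## Appendix C: Proof of Statement 2 of Theorem 4

Form groups $l=1,\dots,m$ of sizes $n_l=4^{m-l}\lceil9/(1-C)\rceil$. Take $m$ as large as possible subject to $\sum_ln_l\le k/2$, so that $m=\ln k/\ln4-O(1)$. All other variables are isolated, and $b=\mathbf 1$.

Let $\mathbf 1_l$ be the indicator of group $l$, and let $U$ have columns $\mathbf 1_l/\sqrt{n_l}$. Define the $m\times m$ matrix $\bar F$ by $\bar F_{ll'}=\frac13\,2^{-|l-l'|}$. It is a Toeplitz matrix with symbol $1/(5-4\cos x)$, so its spectrum lies in $[\frac19,1]$. On the grouped variables, set
$$G=CU\bar F^{-1}U^T+\sum_lc_l\Big(\operatorname{diag}(\mathbf 1_l)-\frac{\mathbf 1_l\mathbf 1_l^T}{n_l}\Big),\qquad c_l=\frac{1-C(\bar F^{-1})_{ll}/n_l}{1-1/n_l}.$$
This matrix has unit diagonal. Since $c_l\ge1-9/n_l\ge C$, it satisfies $G\succeq CI$.

We have $FU=U\bar F$. Hence $F\mathbf 1_l$ equals $\frac13$ on every group $l'\ge l$. For $(l-1)/3\le u\le l/3$, put
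$$s(u)=\mathbf 1_1+\dots+\mathbf 1_{l-1}+(3u-l+1)\mathbf 1_l.$$
Then $z=u\mathbf 1-Fs$ vanishes on the groups $l,\dots,m$, and $s$ is constant on the earlier groups. These equations determine the LAR path, because principal submatrices of $F$ are invertible. Group $l$ therefore enters at time $l/3$, and $T_{\rm lar}\ge m/3$. ∎

## Appendix D: Proof of Theorem 6

The quantity $\eta$ is the largest absolute value among $p$ centered Gaussian variables of variance at most $\sigma^2$. Hence $\eta\le\sigma\sqrt{2\ln(2p/\alpha)}$ with probability at least $1-\alpha$. Taking $\alpha=1/\ln p$, statement 1 follows from Lemma 1 and Theorem 3.

For statement 2, apply Theorem 4 with $\varepsilon/4$, so that $M=(1-\varepsilon/4)\Phi_{\mathcal E}$. Put $A=\max(2,9/c^2)$. Use the design (13) with $\mu=(1-\varepsilon/2)B^*$. Then $B_{\min}\ge(1-\varepsilon)B^*$ for large $k$.

With probability at least $1-2/k$, we have $\|\tilde B-B_{\mathcal S}\|_\infty\le2\sigma\sqrt{(\ln k)/C}$. On this event,
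$$M\|b'-b\|_\infty\le3\sqrt{\ln k/\ln p}\le c.$$
So $b'$ has the signs of $b$, and $T_{\mathcal E}(G,b')\ge M$.

It remains to choose the $v_j$. First draw $v_j=h_j/\|h_j\|$, where the $h_j$ are independent standard Gaussian vectors in the orthogonal complement of the columns of $X_{\mathcal S}$. Given $W$, the $p-k$ variables $h_j^TW/\|W^\perp\|$ are independent standard normals. Their maximum is $(1+o(1))\sqrt{2\ln p}$ in probability.

Since $\ln p=o(n-k)$, both $\max_j\|h_j\|$ and $\|W^\perp\|/\sigma$ are $(1+o(1))\sqrt{n-k}$ in probability. Hence
$$\max_jv_j^TW\ge(1-o(1))\,\sigma\sqrt{2\ln p}$$
with probability tending to one. By Fubini's theorem, the same holds for some deterministic choice of the $v_j$.

For that choice, with probability tending to one,
$$T_{\mathcal E}(G,b')\cdot\nu\max_jv_j^TW\ge(1-\varepsilon/4-o(1))\,\gamma CB^*>\gamma C\mu.$$
Lemma 2 then excludes $\mathcal E$. ∎
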